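# What Termination-Time GAE Learns, and Why Tail-Mass Collapse Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Advantage Estimation (GAE) gives all geometric weight left over at the end of an episode to the Monte Carlo return. Döring et al. call this tail-mass collapse and remove it by renormalizing the weights with the realized termination time. We determine what is learned with such weights. A tabular critic converges to the expected return under a distorted law $\tilde{\mathbb P}$ in which episodes last too long. In every MDP, each set of episodes satisfies $\tilde{\mathbb P}(B)\le\mathbb P(B)^\kappa$, where $\kappa=(1-\lambda)^2\sum_{k\ge1}\lambda^{k-1}/(1-\lambda^k)$, and this bound is sharp. At $\lambda=0.95$, a success probability of 1% can be learned as 43%. We then prove a dichotomy for all mixtures of $k$-step estimators whose weights depend on the remaining episode length. Either the weights have tail-mass collapse, or there are MDPs on which PPO with small step sizes converges almost surely to the worst policy, from every initialization and even with an exact critic.

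## 1 Introduction

Proximal Policy Optimization (PPO) [1] trains its actor and its critic with GAE [2], a geometric mixture of $k$-step estimators. If $n$ transitions of an episode remain, only $n$ of these estimators are available. Standard implementations assign the whole tail $\lambda^{n-1}$ to the last one.

Döring et al. [3] named this effect *tail-mass collapse* and proposed to use instead the weights

$$
w_n(k)=\frac{(1-\lambda)\lambda^{k-1}}{1-\lambda^n},\qquad k=1,\dots,n. \tag{1}
$$

When $n$ is the distance to a deterministic horizon, they prove unbiasedness under an exact critic, and a variance reduction in a model with independent errors. Their best experimental results come from *termination-time GAE*, in which $n$ is the distance to the realized end of the episode. The mean of that estimator is not analyzed in [3]. Its weights are random and depend on the future of the very trajectory that they average. This leads to our question:

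*If the weights of an advantage estimator know when the episode will end, which problem do critic and actor solve?*

We answer it by reading bootstrapping as a way to generate episodes. Sample an episode, cut it at a point drawn from the weights, and continue from there with a fresh sample. For standard GAE this procedure reproduces the true dynamics. Under (1), a future in which the episode is about to end is more likely to be discarded. The critic therefore evaluates a process that escapes part of its terminations.

*Main contributions:*

- We identify the limit of a tabular critic for arbitrary length-dependent weights (Proposition 4.3).
- For termination-time GAE we find the exact worst-case distortion (Theorem 5.1 and Corollary 5.2). It depends on a single constant $\kappa(\lambda)$, uniformly in the horizon, the state space and the policy.
- We show that tail-mass collapse is necessary (Theorem 6.1). Without it, sampled and reshuffled PPO can converge to success probability at most $\zeta$ when $1-\zeta$ is achievable, on an MDP with $O(\log(1/\zeta))$ states.

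## 2 GAE Basics

We consider finite MDPs with horizon $T$ and discount $\gamma\in(0,1]$. Time is part of the state, so the states form layers $0,\dots,T$ and each transition enters the next layer. Some states are terminal, including all of layer $T$. Episodes start in non-terminal states of layer $0$, and states that no policy reaches are removed. Rewards $R_t=r(S_t,A_t,S_{t+1})$ are bounded in absolute value by $R_*>0$.

Let $\mathbb P_s^\pi$ be the law of the rest of the episode from $s$, with the clock restarted at zero. Its length is $\tau$, where $\tau=0$ if $s$ is terminal. Its return is $G=\sum_{t<\tau}\gamma^tR_t$, and $\mathcal F_t$ is generated by $S_0,A_0,\dots,S_{t\wedge\tau}$. We write $V^\pi,Q^\pi$ for the value functions, $J(\pi)$ for the expected return from the initial distribution, and $J_*=\max_\pi J(\pi)$.

A critic is a function $V$ that vanishes on terminal states. It defines $k$-step returns and TD errors,

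$$
G_t^{(k)}=\sum_{i=0}^{k-1}\gamma^iR_{t+i}+\gamma^kV(S_{t+k}),\qquad \delta_t=R_t+\gamma V(S_{t+1})-V(S_t).
$$

Our index $k$ exceeds that of [3] by one.

**Definition 2.1 (Weight schemes).** A *weight scheme* consists of a probability vector $w_n$ on $\{1,\dots,n\}$ for every $n\ge1$. Put $h_n(\ell)=\sum_{k>\ell}w_n(k)$. With $n=\tau-t$, the value target and the advantage estimate are

$$
Y_t=\sum_{k=1}^nw_n(k)\,G_t^{(k)},\qquad \hat{\mathbb A}_t=Y_t-V(S_t)=\sum_{\ell=0}^{n-1}\gamma^\ell h_n(\ell)\,\delta_{t+\ell}. \tag{2}
$$

The scheme is *collapsed* if, for every $\ell$, the number $h_n(\ell)$ is the same for all $n>\ell$.

Equivalently, a collapsed scheme takes one fixed law on $\{1,2,\dots,\infty\}$ and moves all its mass beyond $n$ to $n$. Standard truncated GAE is collapsed, with $h_n(\ell)=\lambda^\ell$. Termination-time GAE is the scheme (1) with $\lambda\in(0,1)$. It has $h_n(\ell)=(\lambda^\ell-\lambda^n)/(1-\lambda^n)$ and is not collapsed.

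The expected targets are

$$
q^{\pi,V}(s,a)=\mathbb E^\pi_s[Y_0\mid A_0=a],\qquad \mathcal T^\pi V(s)=\sum_a\pi(a;s)\,q^{\pi,V}(s,a),
$$

where conditioning on $A_0=a$ means forcing the first action. The number $q^{\pi,V}(s,a)$ is a polynomial in the values of $\pi$ and $V$ on the layers after $s$. By backward induction, $\mathcal T^\pi$ has a unique fixed point $\tilde V^\pi$.

As in [3], data are collected in cycles $c=0,1,\dots$, and the critic is fitted to the targets $Y_t$. Each cycle contains $N$ independent episodes. The *learned critic* is the tabular least-squares fit: $V_c(s)$ is the mean of all targets recorded at $s$ before cycle $c$, or zero if there are none. The targets of cycle $c$ are computed with $V_c$.

## 3 Related Work

The collapsed form of the episodic $\lambda$-return is classical [4]. Yu, Mahmood and Sutton [5] show that bootstrapping at a randomized *stopping time* preserves the fixed point $V^\pi$. We borrow their view of the weights as a random cut. Daley, Machado and White [6] characterize the linear return estimators with deterministic coefficients that have this fixed point. Neither theory covers (1), whose coefficients are random and whose cut is in general not a stopping time.

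Length-dependent weights also occur outside [3]. The $\gamma$-return of Konidaris, Niekum and Thomas [7] is normalized over the remaining trajectory, so it is a non-collapsed scheme. Length-adaptive GAE [8], used for language models in [9, 10], chooses $\lambda$ from the realized length.

The closest negative results concern dividing a trajectory's gradient by its length. Liu et al. [11] identify the resulting bias in GRPO. Schwab [12] derives ascent conditions and gives an example in which the expected update lowers the success probability. In our setting the weights sum to one and the bias enters through bootstrapping. We know of no earlier description of the resulting fixed point or of the limit of PPO under such weights.

Several ideas come from elsewhere. The last step in the proof of Theorem 5.1(ii) is the rearrangement argument of Bojarski, Sbordone and Wik [13] for Muckenhoupt $A_1$ weights. What is new is that (1) produces such a weight, and its exact constant. The upper bound in Corollary 5.2 is Wang's proportional hazards transform [14]. Our analysis of PPO uses the fact that softmax gradient noise shrinks together with the drift, as in Mei et al. [15]; see also [16]. The counterexample in Section 6 is in the spirit of time-inconsistent planning [17], where small local misjudgments compound.

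## 4 The Critic's View of the MDP

We begin with the source of the bias.

**Proposition 4.1 (The bias is a covariance).** For every weight scheme,

$$
q^{\pi,V^\pi}(s,a)-Q^\pi(s,a)=-\sum_{k\ge1}\mathbb E_s^\pi\Big[\mathbf 1_{k<\tau}\operatorname{Cov}\big(w_\tau(k),G\mid\mathcal F_k\big)\,\Big|\,A_0=a\Big].
$$

In particular, collapsed schemes are unbiased under an exact critic.

The weights (1) decrease in $n$, so the formula suggests optimism wherever longer episodes earn more. A learned critic also feeds this error back into its own targets. The next construction describes the accumulated effect.

**Definition 4.2 (Spliced episodes).** Starting at $s$, sample an episode from $\mathbb P_s^\pi$ and draw $k$ from $w_\tau$. Keep the first $k$ transitions, which we call a *block*. If $S_k$ is not terminal, repeat from $S_k$ with fresh randomness. The law of the concatenated blocks is denoted by $\tilde{\mathbb P}_s^\pi$.

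**Proposition 4.3 (Limit of the critic).** For every weight scheme, $\tilde V^\pi(s)=\tilde{\mathbb E}_s^\pi[G]$. Under a fixed policy $\pi$, the learned critic converges almost surely to $\tilde V^\pi$ at every state that $\pi$ visits with positive probability.

Both propositions are proved in Appendix A. The spliced law depends neither on the rewards nor on $\gamma$. Comparing it with the true law therefore treats all reward functions at once.

## 5 Sharp Distortion Bounds

This section concerns termination-time GAE. Define

$$
\kappa=\kappa(\lambda)=(1-\lambda)^2\sum_{k=1}^\infty\frac{\lambda^{k-1}}{1-\lambda^k}\in(0,1). \tag{3}
$$

**Theorem 5.1 (Distortion of the episode law).** Fix an MDP, a policy and a non-terminal starting state. Let $\mathbb P$ and $\tilde{\mathbb P}$ be the true and the spliced law.

(i) For every $t\ge1$, we have $\tilde{\mathbb P}(\tau>t)\ge\mathbb P(\tau>t)$ and

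$$
\kappa\,\mathbb P(\tau=t\mid\mathcal F_{t-1})\le\tilde{\mathbb P}(\tau=t\mid\mathcal F_{t-1})\le\mathbb P(\tau=t\mid\mathcal F_{t-1}).
$$

(ii) For every set $B$ of episodes,

$$
1-(1-\mathbb P(B))^\kappa\le\tilde{\mathbb P}(B)\le\mathbb P(B)^\kappa.
$$

(iii) Consider the one-action chain with one non-terminal state in each layer $t<T$ and with $\tau$ uniform on $\{1,\dots,T\}$. For every $u\in(0,1)$,

$$
\lim_{T\to\infty}\tilde{\mathbb P}\big(\tau>(1-u)T\big)=u^\kappa.
$$

Hence both bounds in (ii) are approached at every limiting value of $\mathbb P(B)$, and $\kappa$ cannot be increased in (i).

*Sketch of proof.* Let $L_t$ be the density of $\tilde{\mathbb P}$ with respect to $\mathbb P$ on $\mathcal F_t$. Decomposing according to the last cut gives an adapted process $Z$ with

$$
\kappa Z_{t-1}\le L_t\le Z_{t-1}.
$$

The key fact is that $Z$ is nondecreasing along every episode. The martingale $L$ thus never falls below $\kappa$ times its running maximum. This gives a bound that does not deteriorate with the horizon. Appendix B contains the full proof. ∎

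**Corollary 5.2 (Exact worst-case critic error).** If $G\in[0,1]$ almost surely, then

$$
\int_0^1\big(1-\mathbb P_s^\pi(G\le x)^\kappa\big)\,dx\ \le\ \tilde V^\pi(s)\ \le\ \int_0^1\mathbb P_s^\pi(G>x)^\kappa\,dx.
$$

For every law $\nu$ on $[0,1]$, each bound, evaluated at $\nu$, is approached by MDPs whose return laws converge weakly to $\nu$. Over all MDPs, policies and states with $G\in[0,1]$,

$$
\sup\big|\tilde V^\pi(s)-V^\pi(s)\big|=(1-\kappa)\,\kappa^{\kappa/(1-\kappa)}.
$$

The following table gives rounded values for common choices of $\lambda$.

| $\lambda$ | $\kappa$ | largest learned value of a 1% success rate | worst-case error |
|---|---|---|---|
| 0.90 | 0.301 | 25% | 0.42 |
| 0.95 | 0.183 | 43% | 0.56 |
| 0.98 | 0.091 | 66% | 0.72 |

**Remark 5.3.** Comparing (3) with an integral gives $\kappa\sim(1-\lambda)\log\frac1{1-\lambda}$ as $\lambda\to1$. The worst-case error then tends to the whole range of the return. Raising $\lambda$, the usual remedy for bootstrapping bias, therefore has the opposite effect on this worst case.

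## 6 A Dichotomy for PPO

A distorted critic could still rank actions well enough for learning. To decide whether it does, we study the cyclic reshuffled PPO of [3] with an arbitrary weight scheme.

We take two actions $\{0,1\}$ and the tabular policy $\pi_\theta(1;s)=\sigma(\theta(s))$, where $\sigma$ is the logistic function. The critic $V_c$ is either the learned critic or the *exact critic* $V^{\pi_c}$. The constant minibatch normalization of [3] is absorbed into $\eta$.

> **Algorithm 1: PPO with a weight scheme**
>
> **Input:** $\theta_0$, step size $\eta>0$, clipping range $\epsilon\in(0,1)$, episodes per cycle $N$, epochs $K$.
>
> For $c=0,1,\dots$:
>
> 1. Set $\theta=\theta_c$ and sample $N$ episodes under $\pi_c=\pi_{\theta_c}$.
> 2. Compute (2) with $V_c$ and store all transitions $(s^i,a^i,t^i,\hat{\mathbb A}^i)$.
> 3. In each of $K$ epochs, shuffle the buffer and split it into minibatches. For each minibatch $\mathcal B$, update
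> $$\theta\leftarrow\theta+\eta\sum_{i\in\mathcal B}\gamma^{t^i}\,\frac{\nabla\pi_\theta(a^i;s^i)}{\pi_c(a^i;s^i)}\,\mathbf 1\Big\{\Big|\frac{\pi_\theta(a^i;s^i)}{\pi_c(a^i;s^i)}-1\Big|\le\epsilon\Big\}\,\hat{\mathbb A}^i.$$
> 4. Set $\theta_{c+1}=\theta$.

**Theorem 6.1 (Tail-mass collapse is necessary).** Fix a weight scheme, the parameters $\gamma,\epsilon,N,K$, and either of the two critics.

(i) Suppose the scheme is collapsed. For every two-action MDP there is $\eta_0>0$ such that $J(\pi_c)\to J_*$ almost surely, for all $\eta\le\eta_0$ and all $\theta_0$.

(ii) Suppose the scheme is not collapsed, and let $\zeta\in(0,\frac12)$. There are a two-action MDP with returns in $\{0,1\}$ and $O(\log(1/\zeta))$ states, and $\eta_0>0$, such that for all $\eta\le\eta_0$ and all $\theta_0$, almost surely

$$
\lim_{c\to\infty}J(\pi_c)=\min_\pi J(\pi)\le\zeta,\qquad\text{while}\qquad J_*=1-\zeta.
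$$

Moreover, $\max_s|V_c(s)-V^{\pi_c}(s)|\to0$ almost surely. The constant in $O(\cdot)$ depends only on the scheme.

Part (i) is the behavior expected from [15, 16]. We include it to show that the weights alone cause the failure in (ii). By the last assertion of (ii), that failure cannot be detected from the limiting accuracy of the critic.

*Sketch of proof of (ii).* The MDP is a ladder of lotteries with increasing success probabilities. At each rung the agent either plays the lottery or climbs. Winning and losing lead to different episode lengths. For termination-time GAE it suffices that a win ends the episode at once and a loss one step later.

The current lottery is evaluated correctly, since its TD error has weight $h_n(0)=1$. For the next lottery, a loss gets more weight than a win. We choose the rungs so that the estimated advantage of climbing to the next lottery is exactly the negative of the true one. Backward induction then moves the agent to the lowest rung. Appendix C contains the full proof. ∎

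**Remark 6.2.** Theorem 6.1 is consistent with the convergence theorem of [3], which bounds gradient norms up to the bias of the advantage estimator. It shows that an exact critic does not remove this bias for termination-time GAE.

Random transitions are essential for the failure. With deterministic transitions, (i) holds for every scheme (Remark C.2), which fits with good empirical results on nearly deterministic control tasks. With random transitions, the failure extends to length-adaptive GAE (Remark C.3).

## 7 Conclusion and Future Work

Renormalizing GAE by the termination time changes the problem being solved. The critic evaluates spliced episodes, whose law differs from the true one by at most a proportional hazards transform with the sharp exponent $\kappa(\lambda)$. The actor can lose almost the whole range of the return, for every $\lambda\in(0,1)$. Among weights that depend on the remaining length, exactly the collapsed ones avoid this failure.

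These are worst-case results for tabular methods, and the PPO theorem concerns step sizes for which clipping stays inactive. They do not dispute the speedups reported in [3]. Two questions remain. (i) How large is the covariance of Proposition 4.1 in standard benchmarks? (ii) How much of the variance reduction survives if the cut probability is computed from a *prediction* of the remaining length? Such a cut is a randomized stopping time, so it has the correct fixed point [5].

## Appendix A. Notation and preliminary results

Let $\mathcal G_c$ contain all randomness used before cycle $c$. Let $d_c(s)$ be the probability that an episode under $\pi_c$ visits $s$. We use the following standard martingale fact.

**Lemma A.1.** Let $H_c\ge0$ be $\mathcal G_c$-measurable. Let $X_c$ be $\mathcal G_{c+1}$-measurable and uniformly bounded, with $\mathbb E[|X_c|\mid\mathcal G_c]\le C_0H_c$ for a constant $C_0$. Almost surely:

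(a) If $\sum_cH_c<\infty$, then $\sum_c|X_c|<\infty$.

(b) If $\sum_cH_c=\infty$, then $\sum_{c\le C}\big(X_c-\mathbb E[X_c\mid\mathcal G_c]\big)=o\big(\sum_{c\le C}H_c\big)$.

*Proof.* Put $\Sigma_c=1+H_0+\dots+H_c$. Telescoping gives $\sum_cH_c/\Sigma_c^2\le1$. Hence $\mathbb E\sum_c|X_c|/\Sigma_c^2\le C_0$, which implies (a). Since the $X_c$ are uniformly bounded, the martingale with increments $(X_c-\mathbb E[X_c\mid\mathcal G_c])/\Sigma_c$ is bounded in $L^2$. It converges almost surely, and Kronecker's lemma gives (b). ∎

Both critics, and their targets, are bounded by $(T-t)R_*$ on layer $t$. For the learned critic this follows by induction on $c$, because targets are convex combinations of $k$-step returns. Thus $|\hat{\mathbb A}_t|\le A_*:=2TR_*$.

**Lemma A.2 (Learned critic).** Almost surely, if $\sum_cd_c(s)=\infty$ and $m_c:=\mathcal T^{\pi_c}V_c(s)$ converges, then the learned critic $V_c(s)$ converges to the same limit.

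*Proof.* Let $I_c$ count the visits to $s$ in cycle $c$, and let $X_c$ be the sum of $Y-m_c$ over these visits. We have $\mathbb E[I_c\mid\mathcal G_c]=Nd_c(s)$, and the Markov property gives $\mathbb E[X_c\mid\mathcal G_c]=0$. Lemma A.1(b) with $H_c=d_c(s)$ applies to both sequences. It yields $\sum_{c\le C}I_c\sim N\sum_{c\le C}d_c(s)$ and $\sum_{c\le C}X_c=o(\sum_{c\le C}I_c)$. The claim follows from

$$
V_{C+1}(s)=\frac{\sum_{c\le C}(I_cm_c+X_c)}{\sum_{c\le C}I_c}.\qquad∎
$$

*Proof of Proposition 4.1.* For $V=V^\pi$, we have $G_0^{(k)}=\mathbb E[G\mid\mathcal F_k]$ on $\{k<\tau\}$, and $G_0^{(\tau)}=G$. Therefore

$$
Y_0-G=-\sum_{k\ge1}\mathbf 1_{k<\tau}\,w_\tau(k)\big(G-\mathbb E[G\mid\mathcal F_k]\big).
$$

Conditioning the $k$th term on $\mathcal F_k$ gives the formula. For a collapsed scheme, $w_\tau(k)=h_\tau(k-1)-h_\tau(k)$ is constant on $\{k<\tau\}$, so the covariances vanish. ∎

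*Proof of Proposition 4.3.* Conditioning on the first block shows that $s\mapsto\tilde{\mathbb E}_s^\pi[G]$ is a fixed point of $\mathcal T^\pi$. It therefore equals $\tilde V^\pi$.

For convergence, use backward induction over the states visited by $\pi$. If $V_c\to\tilde V^\pi$ at all such states after $s$, then $\mathcal T^\pi V_c(s)\to\tilde V^\pi(s)$. Lemma A.2 completes the step. ∎

## Appendix B. Distortion theory

We fix the policy and the starting state. There are finitely many episodes, and we consider only those with positive probability. Inside $\mathbb E_{S_t}$, the symbol $\tau'$ denotes the length of a fresh episode from $S_t$.

### B.1 The likelihood ratio

Along an episode, set $U_0=L_0=1$ and, for $1\le t\le\tau$,

$$
U_t=\sum_{k=1}^tU_{t-k}\,\mathbb E_{S_t}\big[w_{k+\tau'}(k)\big],\qquad
L_t=\sum_{k=1}^tU_{t-k}\,\mathbb E_{S_t}\big[h_{k+\tau'}(k-1)\big]. \tag{4}
$$

Both are functions of the initial piece $\omega_t=(s_0,a_0,\dots,s_t)$.

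**Lemma B.1 (Density).** For every initial piece with $t\ge1$,

$$
\tilde{\mathbb P}(\omega_t,\text{ a block ends at time }t)=U_t\,\mathbb P(\omega_t),\qquad \tilde{\mathbb P}(\omega_t)=L_t\,\mathbb P(\omega_t).
$$

*Proof.* Use induction on $t$, and decompose according to the starting time $t-k$ of the block that contains the $t$th transition. The probability of following $\omega_{t-k}$ and starting a block there is $U_{t-k}\mathbb P(\omega_{t-k})$.

The fresh episode follows the next $k$ transitions of $\omega_t$ with probability $\mathbb P(\omega_t)/\mathbb P(\omega_{t-k})$. Given this, the Markov property shows that its length is $k+\tau'$, with $\tau'$ drawn under $\mathbb P_{s_t}$. It is cut after exactly $k$ transitions with probability $w_{k+\tau'}(k)$, and after at least $k$ transitions with probability $h_{k+\tau'}(k-1)$. Summing over $k$ gives both identities. ∎

From now on the scheme is (1). Define

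$$
b_k=\frac{1-\lambda}{1-\lambda^k},\qquad Z_t=\sum_{j=0}^t\lambda^{t-j}U_j,\qquad \underline L_t=\sum_{k=1}^t\lambda^{k-1}b_k\,U_{t-k}.
$$

Both $Z_{t-1}$ and $\underline L_t$ are $\mathcal F_{t-1}$-measurable. The sequence $b_k$ decreases from $b_1=1$, and (3) reads $\kappa=\sum_k(\lambda^{k-1}-\lambda^k)b_k$. Summation by parts gives

$$
\sum_{k\ge1}(b_k-b_{k+1})\lambda^k=1-\kappa. \tag{5}
$$

**Lemma B.2 (Monotone envelope).** Along every episode, $Z_0=1$ and $Z$ is nondecreasing. For $1\le t\le\tau$,

$$
\kappa Z_{t-1}\le\underline L_t\le L_t\le Z_{t-1},
$$

and $L_\tau=\underline L_\tau$.

*Proof.* Since $w_n(k)\ge(1-\lambda)\lambda^{k-1}$, equation (4) gives $U_t\ge(1-\lambda)Z_{t-1}$. Hence $Z_t=\lambda Z_{t-1}+U_t\ge Z_{t-1}$.

Next,

$$
h_{k+m}(k-1)=\frac{\lambda^{k-1}-\lambda^{k+m}}{1-\lambda^{k+m}} \tag{6}
$$

is nondecreasing in $m\ge0$. It equals $\lambda^{k-1}b_k$ at $m=0$ and tends to $\lambda^{k-1}$. Inserting this in (4) gives $\underline L_t\le L_t\le Z_{t-1}$. The left inequality is an equality when $S_t$ is terminal, because then $\tau'=0$.

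Finally, substitute $U_j=Z_j-\lambda Z_{j-1}$, with $Z_{-1}=0$, into the definition of $\underline L_t$:

$$
\underline L_t=Z_{t-1}-\sum_{k=1}^{t-1}(b_k-b_{k+1})\lambda^kZ_{t-1-k}. \tag{7}
$$

By monotonicity of $Z$ and (5), the right side is at least $\kappa Z_{t-1}$. ∎

### B.2 Proof of Theorem 5.1(i)

On $\{\tau\ge t\}$, Lemmas B.1 and B.2 give

$$
\tilde{\mathbb P}(\tau=t\mid\mathcal F_{t-1})=\frac{\underline L_t}{L_{t-1}}\,\mathbb P(\tau=t\mid\mathcal F_{t-1}).
$$

Also, $L_{t-1}=\mathbb E[L_t\mid\mathcal F_{t-1}]$ lies in $[\underline L_t,Z_{t-1}]$. The fraction therefore lies in $[\kappa,1]$. On $\{\tau<t\}$ both conditional probabilities vanish.

We now show by backward induction that $\tilde{\mathbb E}_sf(\tau)\ge\mathbb E_sf(\tau)$ for every nondecreasing $f$. This is trivial at terminal states. Otherwise, conditioning on the first block and using the induction hypothesis gives

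$$
\tilde{\mathbb E}_sf(\tau)\ge\sum_{k\ge1}\mathbb E_s\big[\mathbf 1_{k\le\tau}\,w_\tau(k)\,\mathbb E_s[f(\tau)\mid\mathcal F_k]\big]\ge\sum_{k\ge1}\mathbb E_s\big[\mathbf 1_{k\le\tau}\,w_\tau(k)f(\tau)\big]=\mathbb E_sf(\tau).
$$

The second inequality holds because $w_n(k)$ decreases in $n\ge k$ and $f$ is nondecreasing, so their conditional covariance is nonpositive. Taking $f(n)=\mathbf 1_{n>t}$ finishes the proof. ∎

### B.3 Proof of Theorem 5.1(ii)

Write $L=L_\tau=d\tilde{\mathbb P}/d\mathbb P$ and $Z=Z_{\tau-1}$. By Lemma B.2, $\kappa\le\kappa Z\le L\le Z$.

Fix $x\ge1$, and let $B_t$ be the event that $t<\tau$ and $t$ is the first time with $Z_t>x$. The events $B_t\in\mathcal F_t$, $t\ge1$, partition $\{Z>x\}$. On $B_t$ we have $L_t\le Z_{t-1}\le x$. Thus

$$
\mathbb E[L;\,Z>x]=\sum_t\tilde{\mathbb P}(B_t)=\sum_t\mathbb E[L_t;\,B_t]\le x\,\mathbb P(Z>x).
$$

Now let $y\ge\kappa$ and $x=y/\kappa$. Then $\{Z>x\}\subseteq\{L>y\}$, and on the rest of $\{L>y\}$ we have $L\le Z\le x$. Hence

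$$
\mathbb E[L;\,L>y]\le\frac y\kappa\,\mathbb P(L>y). \tag{8}
$$

Let $L^*$ be the nonincreasing step function on $(0,1)$ with the same distribution as $L$, and put $F(u)=\int_0^uL^*(v)\,dv$. At a continuity point $u$, take $y=L^*(u)\ge\kappa$. Then $\mathbb P(L>y)\le u$, and (8) gives

$$
F(u)=\mathbb E[L;\,L>y]+y\big(u-\mathbb P(L>y)\big)\le\frac{uy}\kappa=\frac{uF'(u)}\kappa.
$$

So $F(u)/u^\kappa$ is nondecreasing. Since $F(1)=1$, we get $F(u)\le u^\kappa$. Consequently,

$$
\tilde{\mathbb P}(B)=\mathbb E[L;B]\le F(\mathbb P(B))\le\mathbb P(B)^\kappa.
$$

Applying this to the complement of $B$ gives the lower bound. ∎

### B.4 Proof of Theorem 5.1(iii)

From its non-terminal state $s_t$, the chain terminates with probability $1/(T-t)$ and otherwise moves to $s_{t+1}$. Fix $u\in(0,1)$ and put

$$
t_u=\lfloor(1-u)T\rfloor,\qquad e_T=\frac1{uT}\sum_{m\ge1}\frac{\lambda^m}{1-\lambda^m}.
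$$

Then $e_T\to0$, and we assume $e_T<1$. Below, $U_t,Z_t,L_t,\underline L_t$ are evaluated along $s_0,s_1,\dots$, and $1\le t\le t_u$.

From $s_t$, the length $\tau'$ is uniform on $\{1,\dots,T-t\}$, and $T-t\ge uT$. By (1) and (6),

$$
\mathbb E_{s_t}[w_{k+\tau'}(k)]\le(1+e_T)(1-\lambda)\lambda^{k-1},\qquad \mathbb E_{s_t}[h_{k+\tau'}(k-1)]\ge(1-e_T)\lambda^{k-1}.
$$

Therefore $Z_t\le(1+e_T)Z_{t-1}$ and $L_t\ge(1-e_T)Z_{t-1}$. By Lemmas B.1 and B.2, the spliced hazard satisfies

$$
\tilde p_t:=\tilde{\mathbb P}(\tau=t\mid\tau\ge t)\le\frac{\tilde{\mathbb P}(\tau=t)}{\tilde{\mathbb P}(\tau>t)}=\frac{\underline L_t}{(T-t)L_t}\le\frac1{(1-e_T)(T-t)}\cdot\frac{\underline L_t}{Z_{t-1}}.
$$

The last ratio is always at most one. For $t\ge\sqrt T$, equation (7) bounds it by

$$
1-\sum_{1\le k\le\sqrt T-1}(b_k-b_{k+1})\frac{\lambda^k}{(1+e_T)^k},
$$

which tends to $\kappa$ by (5) and dominated convergence.

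The times $t<\sqrt T$ contribute $O(T^{-1/2})$ to the sum of the hazards. Thus $\sum_{t\le t_u}\tilde p_t\le\kappa\log(1/u)+o(1)$ and $\max_{t\le t_u}\tilde p_t=O(1/T)$. It follows that

$$
\liminf_{T\to\infty}\tilde{\mathbb P}(\tau>t_u)=\liminf_{T\to\infty}\prod_{t\le t_u}(1-\tilde p_t)\ge u^\kappa.
$$

Since $\mathbb P(\tau>t_u)\to u$, part (ii) gives the matching upper bound. The complementary events approach the lower bound in (ii). If (i) held with some $\kappa'>\kappa$, the limit would be at most $u^{\kappa'}<u^\kappa$, a contradiction. ∎

### B.5 Proof of Corollary 5.2

By Proposition 4.3, $\tilde V^\pi(s)=\int_0^1\tilde{\mathbb P}(G>x)\,dx$. Theorem 5.1(ii) gives both bounds.

For sharpness, use the chain of Section B.4 and set $\xi_T=1-(\tau-\frac12)/T$. Under $\mathbb P$, this variable converges to the uniform law on $(0,1)$. Under $\tilde{\mathbb P}$, its distribution function converges to $u^\kappa$.

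Choose a monotone $g:(0,1)\to[0,1]$ that maps the uniform law to $\nu$. Pay $\gamma^{-(\tau-1)}g(\xi_T)$ on the last transition and nothing before, so that $G=g(\xi_T)$. Since $g$ has at most countably many discontinuities, the true law of $G$ converges to $\nu$, and

$$
\tilde V^\pi(s_0)\to\int_0^1g(u)\,d(u^\kappa).
$$

If $g$ is nonincreasing, then $\{g>x\}$ is an initial interval of length $\nu((x,1])$, so the limit is the upper bound. If $g$ is nondecreasing, the same reasoning for $\{g\le x\}$ gives the lower bound.

Finally, both bounds differ from $V^\pi(s)=\int_0^1\mathbb P(G>x)\,dx$ by at most $\max_{u\in[0,1]}(u^\kappa-u)$. The maximum is attained at $u=\kappa^{1/(1-\kappa)}$ and has the stated value. The Bernoulli law with this parameter shows that it is approached. ∎

## Appendix C. Convergence proofs

### C.1 PPO follows the sign of the expected gap

Put $D_c(s)=q^{\pi_c,V_c}(s,1)-q^{\pi_c,V_c}(s,0)$.

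**Lemma C.1.** Let $\Delta>0$ and $\varrho=2\eta KNA_*$, and assume that

$$
e^\varrho-1\le\min\{\epsilon,\ \Delta/(4A_*)\}. \tag{9}
$$

Almost surely, the following hold at every non-terminal state $s$.

(a) $\sum_cd_c(s)=\infty$.

(b) If $D_c(s)\ge\Delta$ for all large $c$, then $\pi_c(1;s)\to1$. If $D_c(s)\le-\Delta$ for all large $c$, then $\pi_c(1;s)\to0$.

*Proof.* Let $s$ lie in layer $t$. Write

$$
\bar\pi_c=\pi_c(1;s),\qquad H_c=d_c(s)\,\bar\pi_c(1-\bar\pi_c),\qquad X_c=\theta_{c+1}(s)-\theta_c(s).
$$

*One cycle.* The buffer has at most $N$ entries at $s$, and each is used $K$ times. The score is bounded by one and an unclipped ratio by two, so each use changes $\theta(s)$ by at most $2\eta A_*$. Hence $|\theta(s)-\theta_c(s)|\le\varrho$ throughout the cycle.

The functions $\log\sigma$, $\log(1-\sigma)$ and $\log\sigma'$ are 1-Lipschitz. By (9), no sample is clipped. Moreover,

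$$
\frac{\partial_{\theta(s)}\pi_\theta(a;s)}{\pi_c(a;s)}=\frac{\sigma'(\theta(s))}{\sigma'(\theta_c(s))}\,(a-\bar\pi_c),
$$

and the fraction on the right lies in $[e^{-\varrho},e^\varrho]$. For every order of the minibatches we therefore have

$$
X_c=\eta K\gamma^t\sum_{i:\,s^i=s}(1+\xi^i)(a^i-\bar\pi_c)\,\hat{\mathbb A}^i,\qquad|\xi^i|\le e^\varrho-1.
$$

By the Markov property,

$$
\mathbb E\Big[\sum_{i:\,s^i=s}(a^i-\bar\pi_c)\hat{\mathbb A}^i\,\Big|\,\mathcal G_c\Big]=NH_cD_c(s),\qquad
\mathbb E\Big[\sum_{i:\,s^i=s}|a^i-\bar\pi_c|\,\Big|\,\mathcal G_c\Big]=2NH_c.
$$

With $\eta'=\eta KN\gamma^t$, these identities and (9) yield

$$
\mathbb E[|X_c|\mid\mathcal G_c]\le4\eta'A_*H_c,\qquad
\big|\mathbb E[X_c\mid\mathcal G_c]-\eta'H_cD_c(s)\big|\le\tfrac12\eta'\Delta H_c. \tag{10}
$$

*Part (a).* Suppose that $\sum_cH_c<\infty$. By (10) and Lemma A.1(a), $\theta_c(s)$ has a finite limit. Then $\bar\pi_c(1-\bar\pi_c)$ is bounded away from zero, so $\sum_cd_c(s)<\infty$. Thus $\sum_cd_c(s)=\infty$ implies $\sum_cH_c=\infty$.

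If some action leads from $s$ to $s'$ with probability $p>0$, then $d_c(s')\ge pH_c$. At initial states, $d_c$ is a positive constant. Forward induction gives $\sum_cd_c(s)=\sum_cH_c=\infty$ at every non-terminal state.

*Part (b).* If eventually $D_c(s)\ge\Delta$, then (10) gives $\mathbb E[X_c\mid\mathcal G_c]\ge\frac12\eta'\Delta H_c$ for all large $c$. Lemma A.1(b) implies $\theta_c(s)\to+\infty$. The other case is symmetric. ∎

### C.2 Proof of Theorem 6.1(i)

Let $V^*,Q^*$ be the optimal value functions. Let $\Delta$ be half the smallest nonzero value of $|Q^*(s,1)-Q^*(s,0)|$, or $\Delta=1$ if there is none. Choose $\eta_0$ so that (9) holds. We show by backward induction that $V_c\to V^*$ and $V^{\pi_c}\to V^*$.

Assume this on the layers after $s$. Targets are convex combinations of $k$-step returns, so Proposition 4.1 gives

$$
\big|q^{\pi_c,V_c}(s,a)-Q^{\pi_c}(s,a)\big|\le\max_{s'\text{ after }s}\big|V_c(s')-V^{\pi_c}(s')\big|\to0.
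$$

Both $Q^{\pi_c}(s,a)$ and $q^{\pi_c,V_c}(s,a)$ therefore tend to $Q^*(s,a)$. If one action is suboptimal at $s$, its probability tends to zero by Lemma C.1(b). In all cases, $V^{\pi_c}(s)\to V^*(s)$ and $\mathcal T^{\pi_c}V_c(s)\to V^*(s)$. This completes the step for the exact critic. For the learned critic, Lemmas C.1(a) and A.2 give $V_c(s)\to V^*(s)$. ∎

**Remark C.2 (Deterministic transitions).** With deterministic transitions, this induction works for every scheme. Include in the hypothesis that suboptimal actions on later layers have vanishing probability. Each later TD error converges to $Q^*(S,A)-V^*(S)$, which is zero for optimal actions. The terms with $\ell\ge1$ in (2) thus vanish in mean. Hence $q^{\pi_c,V_c}(s,a)\to Q^*(s,a)$, and the rest of the step is unchanged.

### C.3 Proof of Theorem 6.1(ii)

**Step 1: the ladder.** Let $\ell$ be the smallest lag for which $n\mapsto h_n(\ell)$ is not constant on $n>\ell$. Since $h_n(0)=1$, we have $\ell\ge1$. Choose $m_+,m_-\ge1$ with

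$$
\beta:=h_{\ell+m_-}(\ell)-h_{\ell+m_+}(\ell)\in(0,1].
$$

For (1), one can take $\ell=1$, $m_+=1$ and $m_-=2$. Put $M=\lceil(6/\beta)\log(1/\zeta)\rceil$ and define

$$
p_M=1-\zeta,\qquad p_i=p_{i+1}-\tfrac\beta2\,p_{i+1}(1-p_{i+1}),\quad i=M-1,\dots,0. \tag{11}
$$

Then $0<p_0<\dots<p_M$, and

$$
\frac{p_i}{1-p_i}=\frac{p_{i+1}}{1-p_{i+1}}\Big(1-\frac{\beta/2}{1+\beta p_{i+1}/2}\Big)\le\frac{p_{i+1}}{1-p_{i+1}}\Big(1-\frac\beta3\Big).
$$

Hence $p_0\le\zeta^{-1}e^{-\beta M/3}\le\zeta$.

The MDP has rungs $x_0,\dots,x_M$, with $x_i$ in layer $i\ell$, and it starts at $x_0$. At $x_i$ with $i<M$, the actions are as follows.

- Action 1, *climb*, leads to $x_{i+1}$ in $\ell$ deterministic transitions without reward.
- Action 0, *stop*, draws $W\sim\mathrm{Bernoulli}(p_i)$ and immediately pays $\gamma^{-i\ell}W$. It enters one of two deterministic corridors without further reward. The episode ends $m_+$ transitions after $x_i$ if $W=1$, and $m_-$ transitions after $x_i$ if $W=0$.

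At $x_M$ both actions stop. At all remaining states both actions have the same effect.

There are $O(M)$ states, and the return of an episode is $W$. Every $J(\pi)$ is a convex combination of the $p_i$. Therefore $J_*=p_M=1-\zeta$, and the policy $\pi_-$ that always stops attains $\min_\pi J(\pi)=p_0$. Write $V_-=V^{\pi_-}$, so that $V_-(x_i)=\gamma^{-i\ell}p_i$.

**Step 2: the critic is correct at $\pi_-$.** Under $\pi_-$ with critic $V_-$, the only nonzero TD error of an episode occurs at its lottery. At rung $i$ it equals $\gamma^{-i\ell}(W-p_i)$. For a state $j$ transitions before that rung, its expected contribution to (2) is

$$
\gamma^{j-i\ell}\,p_i(1-p_i)\,\big(h_{j+m_+}(j)-h_{j+m_-}(j)\big). \tag{12}
$$

From any rung, or any state between rungs, $\pi_-$ reaches its lottery with $j<\ell$. Then (12) vanishes by minimality of $\ell$. In the corridors all TD errors vanish. Thus

$$
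\mathcal T^{\pi_-}V_-=V_-,\qquad\text{and in particular}\qquad q^{\pi_-,V_-}(x_i,0)=V_-(x_i). \tag{13}
$$

**Step 3: the advantage has the wrong sign.** Climb at $x_i$, $i<M$, and then follow $\pi_-$. The first TD error is $\gamma^{-i\ell}(p_{i+1}-p_i)$. The only other nonzero one is that of lottery $i+1$, at lag $\ell$. By (11)–(13),

$$
q^{\pi_-,V_-}(x_i,1)-q^{\pi_-,V_-}(x_i,0)=\gamma^{-i\ell}\big(p_{i+1}-p_i-\beta p_{i+1}(1-p_{i+1})\big)=-\gamma^{-i\ell}(p_{i+1}-p_i). \tag{14}
$$

**Step 4: convergence.** Put $\Delta=\frac12\min_{i<M}(p_{i+1}-p_i)$ and choose $\eta_0$ so that (9) holds. We show by backward induction over the layers that $V_c\to V_-$, that $V^{\pi_c}\to V_-$, and that $\pi_c(1;x_i)\to0$ for $i<M$.

Assume this on the layers after $s$. Expected targets depend continuously on the policy and the critic on those layers. The policy is irrelevant wherever both actions have the same effect. Hence

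$$
q^{\pi_c,V_c}(s,a)\to q^{\pi_-,V_-}(s,a),\qquad a\in\{0,1\}.
$$

If $s=x_i$ with $i<M$, then (14) gives $D_c(s)\le-\Delta$ for all large $c$. By Lemma C.1(b), $\pi_c(1;s)\to0$.

Whether or not $s$ is such a rung, it follows that $V^{\pi_c}(s)\to V_-(s)$ and, by (13), that $\mathcal T^{\pi_c}V_c(s)\to V_-(s)$. This completes the step for the exact critic. For the learned critic, Lemmas C.1(a) and A.2 give $V_c(s)\to V_-(s)$.

At $x_0$ we obtain $J(\pi_c)\to p_0\le\zeta$. Since $V_c$ and $V^{\pi_c}$ have the same limit at every state, the critic error tends to zero. ∎

**Remark C.3 (Length-adaptive GAE).** The estimator of [8] is truncated GAE with $\lambda=1-1/(\alpha\tau)$, where $\alpha>0$ and $\tau$ is the total episode length. Since the state contains the time, Lemma C.1 still applies.

Place $x_i$ in layer $t_i=t_0+i$, after an initial corridor of length $t_0>1/\alpha$. Let stopping at $x_i$ pay $\gamma^{-t_i}W$, with total length $t_i+1$ after a win and $2(t_i+1)$ after a loss. At lag one, the weight of a loss exceeds that of a win by $\beta_i=1/(2\alpha(t_i+1))$.

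Use $\beta_{i+1}$ in (11). Since $\sum_i\beta_i=\infty$, we have $p_0\le\zeta$ for large $M$. Equation (14) holds with $\gamma^{-t_i}$ in place of $\gamma^{-i\ell}$, and Step 4 is unchanged for the exact critic. With that critic, the conclusion of Theorem 6.1(ii) therefore holds for length-adaptive GAE, apart from the bound on the number of states.
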